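# A One-Identity Proof That Energy Sharing Achieves the Centralized Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wei, Wang, Zhou and Catalão showed that the equilibria of their energy sharing market are the primal–dual solutions of centralized dispatch. This paper derives that theorem from one identity: a weighted sum of the players' cost changes equals the change in the dispatch Lagrangian plus a square. Both directions follow together, without variational inequalities or a saddle point theorem. The original existence argument presupposes that a primal–dual solution exists. Two examples show that feasibility alone does not guarantee this. An elementary induction supplies such a solution under a standard condition, which every feasible instance of the DC power flow model satisfies. Equality of the absorbable regions follows for that model. A short convergence proof for the bidding algorithm is also given, under a weaker condition on the market sensitivity.

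## Nomenclature

### A. Indices, Sets, and Functions

| Symbol | Meaning |
|---|---|
| $k=1,\dots,N$ | Users (consumers and prosumers). |
| $f_k$, $f$ | Individual and total disutility. |
| $\hat{\mathcal D}_k$, $\hat{\mathcal D}$ | Local constraint sets and their product. |
| $\tilde{\mathcal P}$, $\mathcal Q$ | Network constraint set and its balanced part. |
| $W_c^D$, $W_s^D$ | Absorbable regions of dispatch and of sharing. |

### B. Parameters

| Symbol | Meaning |
|---|---|
| $w_k$ | Renewable output, zero for a consumer. |
| $D_k$ | Fixed demand minus $w_k$. |
| $a>0$ | Market sensitivity. |

### C. Decision Variables

| Symbol | Meaning |
|---|---|
| $d_k$, $q_k$ | Elastic demand and net purchase. |
| $b_k$, $\lambda_k$ | Bid and price. |

## I. Introduction

A microgrid with many small renewable units is hard to dispatch centrally, because costs and capacity limits are private. In the mechanism of [1], users reveal only scalar bids, and the operator selects the prices of least norm that clear the market within the network limits. The main theorem of that work, [1, Proposition 1], identifies the equilibria with the centralized optimum and its dual variables.

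Related equivalence results fall into two groups. The first concerns users who anticipate their effect on the price. Their equilibrium solves a perturbed dispatch problem and approaches the optimum as the market grows [2], [3]. The second concerns price takers and is a form of the classical welfare theorems. Network versions were obtained by convex conjugacy in [4], and by strong duality or KKT systems under Slater's condition in [5], [6].

The theorem of [1] belongs to the second group, with the added feature that the operator has a quadratic cost. Its proof recasts market clearing as a projection and writes optimality inequalities for the users and the operator. It then quotes a three-inequality description of Lagrangian saddle points and matches the two systems, once in each direction. This paper avoids both systems. It makes two contributions.

1) **Equilibrium Characterization.** The theorem is proved by adding up the players' cost changes and expanding a square (Appendix A). The argument uses only the definition of convexity. It gives everything that the original proof establishes, with no extra hypothesis.

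2) **Existence and Convergence.** In [1], existence is asserted under feasibility alone, but the proof starts from an optimal solution and a dual variable. Read without that premise, the assertion is false. We show that the premise is necessary and sufficient, and prove from first principles that it holds for the network model of [1] (Appendix B). We also shorten the convergence proof and lower its threshold on $a$ by one third (Appendix C). Appendix A depends on neither supplement.

Section II states the model and the results. Section III treats flexibility, Section IV gives the counterexamples, and Section V concludes.

## II. Energy Sharing Mechanism

### A. Problem description

As in [1], each $f_k:\mathbb R\to\mathbb R$ is strictly convex and twice differentiable, and the sets $\hat{\mathcal D}_k\subseteq\mathbb R$ and $\tilde{\mathcal P}\subseteq\mathbb R^N$ are closed and convex. Write $|\cdot|$ for the Euclidean norm, and put

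$$f(d)=\sum_k f_k(d_k),\qquad \mathcal Q=\Big\{q\in\tilde{\mathcal P}:\ \sum_k q_k=0\Big\}.$$

Centralized dispatch is the problem

$$\min_{d\in\hat{\mathcal D},\ q\in\mathcal Q} f(d)\qquad\text{s.t.}\quad d+D=q\ \ :\lambda. \tag{1}$$

Call $d$ *feasible* if $d\in\hat{\mathcal D}$ and $d+D\in\mathcal Q$. The standing assumption of [1] is:

**A1.** A feasible $d$ exists.

The Lagrangian of (1) is

$$L_\lambda(d,q)=f(d)+\lambda^T(d+D-q).$$

A *dual variable* is a vector $\lambda$ for which the infimum of $L_\lambda$ over $\hat{\mathcal D}\times\mathcal Q$ equals the optimal value of (1). Since $L_\lambda=f$ at feasible points, a feasible $d^*$ is optimal with dual variable $\lambda^*$ exactly when

$$L_{\lambda^*}(d,q)\ge f(d^*)\qquad\forall (d,q)\in\hat{\mathcal D}\times\mathcal Q. \tag{2}$$

### B. Market rules

Given its price, user $k$ solves

$$\min_{d_k\in\hat{\mathcal D}_k,\ b_k}\ f_k(d_k)+\lambda_k(b_k-a\lambda_k)\qquad\text{s.t.}\quad b_k-a\lambda_k=d_k+D_k. \tag{3}$$

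Given the bids, the operator solves

$$\min_\lambda\ |\lambda|^2\qquad\text{s.t.}\quad b-a\lambda\in\mathcal Q. \tag{4}$$

These problems define the game $\mathcal G(w)$.

**Definition 1** (Generalized Nash Equilibrium). A triple $(d^*,b^*,\lambda^*)$ is a GNE of $\mathcal G(w)$ if each $(d_k^*,b_k^*)$ solves (3) at the price $\lambda_k^*$, and $\lambda^*$ solves (4) at the bids $b^*$.

### C. Properties of the GNE

The main theorem of [1], with its premise made explicit, is as follows.

**Proposition 1.** A triple $(d^*,b^*,\lambda^*)$ is a GNE of $\mathcal G(w)$ if and only if $d^*$ is the unique optimal solution of (1), $\lambda^*$ is a dual variable, and

$$b^*=d^*+D+a\lambda^*. \tag{5}$$

In particular, a GNE exists if and only if (1) has an optimal solution and a dual variable.

The proof is in Appendix A. Existence can be read off from the data under the following assumption, where $\operatorname{ri}C$ is the interior of $C$ within its affine hull.

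**A2.** (i) For each $k$, either $\hat{\mathcal D}_k$ is bounded or $f_k(x)\to\infty$ as $|x|\to\infty$. (ii) $\tilde{\mathcal P}$ is the intersection of a polyhedron with a convex set $C$, and $d+D\in\operatorname{ri}C$ for some feasible $d$.

**Proposition 2.** Under A2, problem (1) has an optimal solution and a dual variable. Hence $\mathcal G(w)$ has a GNE.

The proof is in Appendix B. For a polyhedral $\tilde{\mathcal P}$, take $C=\mathbb R^N$. Thus, for the bounded demand ranges and DC flow limits used in [1], A2 reduces to A1.

**Remark on relevant works:** Summing unilateral cost changes is the device of Nikaidô and Isoda [7], and quadratically regularized versions of their function are studied in [8]. Reading a Lagrangian gap as a total lost opportunity cost is familiar in electricity pricing [4]. The Lagrangian and the use of $q$ as the operator's variable come from [1]. The observation made here is that, with weight $a/2$ on the operator, the summed cost changes are exactly the Lagrangian gap plus a proximal term. That term is then removed by the usual scaling argument.

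**Remark on possible extensions:** Appendix A uses neither differentiability nor closedness, and it applies unchanged when each $d_k$ is a vector. Proposition 1 therefore also covers several periods with convex intertemporal constraints.

### D. Modified best-response algorithm

From any $(b^0,\lambda^0)$, the algorithm of [1] repeats two steps.

1. The operator chooses $\lambda^{n+1}$ to minimize $|\lambda|^2+|\lambda-\lambda^n|^2$ subject to $b^n-a\lambda\in\mathcal Q$.
2. The users solve (3) at $\lambda^{n+1}$, which gives $(d^{n+1},b^{n+1})$.

Condition C1 of [1] requires $f_k''>1/a$. It implies the following condition, with $m=1/a$.

**C1′.** There is an $m>2/(3a)$ such that $f_k''\ge m$ on $\hat{\mathcal D}_k$ for every $k$.

**Proposition 3.** If C1′ holds and a GNE exists, then $(d^n,b^n,\lambda^n)$ converges to a GNE.

The proof in Appendix C follows the prices alone and does not need them to be unique. It ends with the standard Fejér argument [9, Ch. 5], also used in [1]. Operator-theoretic analyses of other clearing algorithms appear in [10], [11].

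## III. Flexibility under Energy Sharing

**Definition 2** (Absorbable Regions [1]). $W_c^D$ is the set of renewable outputs $w$ for which (1) is feasible. $W_s^D$ is the set of $w$ for which $\mathcal G(w)$ has a GNE.

Proposition 1 gives $W_s^D\subseteq W_c^D$. Suppose that A2(i) holds and $\tilde{\mathcal P}$ is a polyhedron, as in the DC model. Then A2 holds at every $w\in W_c^D$, so Proposition 2 gives

$$W_s^D=W_c^D.$$

For a general convex network set, every $w$ satisfying A2 still lies in $W_s^D$. The first example below shows that the two regions can nevertheless differ.

## IV. Case Studies

Both cases satisfy A1 and all the convexity and smoothness hypotheses of [1]. They show that neither part of A2 can simply be deleted.

### A. An optimum without a price

Take three users with no fixed demand and $w=(0,1,1)$. Let

$$\hat{\mathcal D}_k=[0,2],\qquad f_k(x)=x^2+kx,\qquad \tilde{\mathcal P}=\{q:(q_1+1)^2+q_2^2\le1\}.$$

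Feasibility requires $q_1=d_1\ge0$, which forces $q=0$. So $d^*=(0,1,1)$ is the only feasible point.

Suppose (2) holds. Varying $d_2$ or $d_3$ alone gives $\lambda_2^*=-4$ and $\lambda_3^*=-5$. Varying $q$ alone gives $\lambda^{*T}q\le0$ on $\mathcal Q$. But $q=(\cos\theta-1,\ \sin\theta,\ 1-\cos\theta-\sin\theta)$ lies in $\mathcal Q$, and

$$\lambda^{*T}q=(\lambda_1^*+5)(\cos\theta-1)+\sin\theta>0$$

for small $\theta>0$. Hence no GNE exists, and $w\in W_c^D\setminus W_s^D$.

### B. A feasible problem without an optimum

Take two users with $D=0$, $\hat{\mathcal D}_k=\mathbb R$, $\tilde{\mathcal P}=\mathbb R^2$, $f_1(x)=e^x$ and $f_2(x)=e^{-x}$. On the feasible line $d_2=-d_1$, the total disutility $2e^{d_1}$ has no minimum. Again no GNE exists.

## V. Conclusion

The equivalence of energy sharing and centralized dispatch follows from the single identity (A.1). An equilibrium exists precisely when dispatch has a primal–dual solution. This holds for every feasible instance of the DC model, so the two schemes have the same flexibility there. Whether the constant $2/3$ in C1′ can be lowered is left open.

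## Appendix

### A. Proof of Proposition 1

The constraints of (3) and (4) together say that $d^*$ is feasible and (5) holds. Both sides of the equivalence include these conditions, so assume them and put $q^*=d^*+D$.

User $k$ can deviate to any $d_k\in\hat{\mathcal D}_k$, its bid then being fixed by (3). The operator can deviate to exactly the prices $\lambda=\lambda^*+(q^*-q)/a$ with $q\in\mathcal Q$. Add the resulting unilateral cost changes, giving the operator weight $a/2$:

$$
\begin{aligned}
\Delta(d,q)&:=\sum_k\big[f_k(d_k)-f_k(d_k^*)+\lambda_k^*(d_k-d_k^*)\big]+\frac a2\big[|\lambda|^2-|\lambda^*|^2\big]\\
&\phantom{:}=L_{\lambda^*}(d,q)-f(d^*)+\frac{|q-q^*|^2}{2a}.
\end{aligned}\tag{A.1}
$$

Each bracket depends on one player's choice and vanishes if that player stays put. So the triple is a GNE if and only if $\Delta\ge0$ on $\hat{\mathcal D}\times\mathcal Q$.

By (A.1), inequality (2) implies $\Delta\ge0$. Conversely, apply $\Delta\ge0$ at $(1-t)(d^*,q^*)+t(d,q)$ with $0<t\le1$. Convexity of $L_{\lambda^*}$ gives

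$$0\le t\,\big[L_{\lambda^*}(d,q)-f(d^*)\big]+\frac{t^2|q-q^*|^2}{2a}.$$

Dividing by $t$ and letting $t\to0$ gives (2).

The optimum is unique, since by strict convexity the midpoint of two distinct optima would cost less. Finally, any optimum and dual variable yield a GNE when $b^*$ is defined by (5). ∎

### B. Proof of Proposition 2

The following convex form of Farkas' lemma is classical [12, §§21, 28]. We prove it so that no duality theorem is assumed. The proof combines the induction of [13] with the one-dimensional step of the Hahn–Banach theorem.

**Lemma 1.** Let $K\subseteq\mathbb R^s$ be convex, let $g:K\to\mathbb R$ be convex, and let $h_1,\dots,h_r$ be affine. Suppose that $S=\{x\in K:h_i(x)\le0\ \forall i\}$ contains a point $z\in\operatorname{ri}K$, and that $g\ge0$ on $S$. Then there are $y_i\ge0$ with $g+\sum_i y_ih_i\ge0$ on $K$.

*Proof.* Use induction on $r$, the case $r=0$ being trivial. Write $h=h_r$. If $g$ stays nonnegative when the constraint $h\le0$ is dropped, take $y_r=0$ and apply the induction hypothesis. Otherwise some $v\in K$ has $g(v)<0$ and $h_i(v)\le0$ for all $i<r$. Necessarily $h(v)>0$.

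Replace $z$ by the point of the segment $[z,v)$ at which $h=0$. It still lies in $S\cap\operatorname{ri}K$, and hence in the relative interior of $K_0=K\cap\{h=0\}$. By induction there are $y_1,\dots,y_{r-1}\ge0$ such that

$$G:=g+\sum_{i<r}y_ih_i\ge0\quad\text{on }K_0.$$

Let $x,x'\in K$ satisfy $h(x)>0>h(x')$. The convex combination $(h(x)x'-h(x')x)/(h(x)-h(x'))$ lies in $K_0$. Convexity of $G$ therefore gives $h(x)G(x')-h(x')G(x)\ge0$, that is,

$$-\frac{G(x)}{h(x)}\le-\frac{G(x')}{h(x')}. \tag{B.1}$$

Let $y_r$ be the supremum of the left side over all such $x$. It is positive, because $G(v)\le g(v)<0$. It is finite, because the segment from $v$ to $z$ extends beyond $z$ within $K$ and so supplies an $x'$.

Now $G+y_rh\ge0$ holds where $h>0$ by the definition of $y_r$, where $h<0$ by (B.1), and where $h=0$ by the choice of $G$. ∎

*Optimal solution.* By A2(i), each $f_k$ is bounded below on $\hat{\mathcal D}_k$ and has compact sublevel sets there. Hence $f$ attains its minimum on the nonempty closed feasible set, say at $d^*$.

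*Dual variable.* Apply Lemma 1 on $K=\mathbb R^N\times C$ to $g(d,q)=f(d)-f(d^*)$, with two families of affine inequalities:

- the finite endpoint bounds of the intervals $\hat{\mathcal D}_k$, the inequalities of the polyhedron in A2(ii), and $\pm\sum_kq_k\le0$;
- the inequalities $\pm(d_k+D_k-q_k)\le0$, whose multipliers we call $y_k^\pm$.

A2(ii) provides the point $z$. On $\hat{\mathcal D}\times\mathcal Q$ the terms from the first family are nonpositive and can be dropped. What remains is (2), with $\lambda_k^*=y_k^+-y_k^-$. ∎

### C. Proof of Proposition 3

By C1′, the users have a unique response $d(\lambda)$ to any prices $\lambda$. The resulting bids allow the operator the nonempty closed convex set

$$M(\lambda)=\lambda+\frac{d(\lambda)+D-\mathcal Q}{a}.$$

For $n\ge1$ we have $\lambda^{n+1}=T\lambda^n$, where $T\lambda\in M(\lambda)$ is characterized by the first-order condition

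$$(2T\lambda-\lambda)^T(\mu-T\lambda)\ge0\qquad\forall\mu\in M(\lambda). \tag{C.1}$$

With $\lambda$ in place of $T\lambda$, this is the first-order condition of (4). So the fixed points of $T$ are exactly the GNE prices.

For two price vectors $\lambda,\lambda'$, put

$$u=\lambda-\lambda',\qquad \delta=\frac{d(\lambda')-d(\lambda)}a,\qquad e=u-(T\lambda-T\lambda').$$

Adding the users' first-order conditions at $\lambda$ and $\lambda'$, and using $f_k''\ge m$, gives

$$u^T\delta\ge am|\delta|^2. \tag{C.2}$$

In particular, $d(\cdot)$ is continuous.

Since $M(\lambda)=M(\lambda')+u-\delta$, we may take $\mu=T\lambda'+u-\delta$ in (C.1), and $\mu=T\lambda-u+\delta$ in its counterpart for $\lambda'$. The two inequalities add up to $(u-2e)^T(e-\delta)\ge0$. Together with (C.2), this gives

$$u^Te\ \ge\ 2|e|^2-2e^T\delta+am|\delta|^2\ \ge\ \Big(2-\frac1{am}\Big)|e|^2.$$

Consequently, with $c=3-2/(am)>0$,

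$$|T\lambda-T\lambda'|^2=|u-e|^2\le|u|^2-c|e|^2.$$

Thus $T$ is continuous, and every fixed point $\lambda^*$ satisfies

$$|\lambda^{n+1}-\lambda^*|^2\le|\lambda^n-\lambda^*|^2-c\,|\lambda^{n+1}-\lambda^n|^2\qquad(n\ge1). \tag{C.3}$$

A fixed point exists by hypothesis, so $(\lambda^n)$ is bounded and its increments tend to zero. It therefore has a cluster point $\bar\lambda$, which is fixed by $T$. By (C.3), the distance $|\lambda^n-\bar\lambda|$ is nonincreasing, so it tends to zero. Finally, $d^n=d(\lambda^n)$ and $b^n=d^n+D+a\lambda^n$ converge by continuity, and the limiting triple is a GNE. ∎
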